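# Two Guidance Patches in a Bidirectional Pedestrian Cyclic Corridor: A Short Proof of Generic Spectral Detectability

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the actuator placement theorem of Braun and Bekiaris-Liberis for two-lane, bidirectional pedestrian flow on a cycle of corridors. The cycle has at least one exit, and the model is linearized at a free-flow equilibrium with positive densities. Two guidance patches of equal length are placed in a corridor whose lane pressures differ. The theorem states that the Fattorini-Hautus condition then holds for a residual, full-measure set of patch geometries. We show by a differential inequality that zero is not an adjoint eigenvalue. This removes the degenerate case of the original proof, and it shows that the eigenvalues are countable without semigroup theory. The theorem follows from two first-order Taylor expansions. We also obtain a sharper conclusion: the length and the offset of the patches only have to avoid one countable set, which depends neither on the position of the first patch nor on the decay rate.

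## I. Introduction

Crowds in corridors and concourses are often described by balance laws for pedestrian densities [7]. Multi-lane versions account for counter-flow and lane changes [1]. In such models, signs or staff can be represented by inputs that bias lane choice on short intervals, which raises the question of where these intervals should be placed.

A first requirement on a placement is the Fattorini-Hautus (FH) condition [6], which asks that no critical adjoint eigenmode be invisible to the inputs. It leads to residual sets of admissible actuators for parabolic systems [2], and it is one of the hypotheses of a recent feedback design for hyperbolic networks [4]. Braun and Bekiaris-Liberis [5, Theorem 4.1] verified it for a cyclic pedestrian corridor in free flow, with two generic patches in a corridor whose lane pressures differ.

Their proof, the only one known to us, has three parts. Nonzero eigenvalues are handled by a $4\times4$ rank test, two successive limits, and the zero set theorem for real-analytic functions of two variables. A possible zero eigenvalue requires a second observability argument. Countability of the eigenvalues is deduced from well-posedness, a compact embedding, and the spectral theory of operators with compact resolvent.

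We prove the same theorem, under the same assumptions, from two observations. First, zero is not an eigenvalue. The second part is therefore unnecessary, and so is the third, since the eigenvalues are the zeros of an entire function that does not vanish at the origin. Second, one patch is a translate of the other, so the test splits into a condition on the length and a condition on the offset. Beyond calculus and linear ODEs, we only use that a nonzero entire function of one variable has at most countably many zeros.

We retain from [5] the model, the plan of discarding a negligible set for each eigenvalue, the invertibility of the difference of the inverse lane matrices, and the use of an exit to exclude constant modes. Whatever we need is proved again here. Our differential inequality is an instance of the column diagonal dominance method from the theory of dichotomies [3], [9]. The exclusion of countably many lengths parallels that of pathological sampling periods [8]; see also [4, Theorem 5.1].

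Sections II and III recall the model and its linearization. The theorem is proved in Section IV, and Section V concludes. Appendix A constructs the equilibrium, and Appendix B excludes the zero eigenvalue.

*Notation.* A star denotes the adjoint, and $\mathbf 1_\omega$ is the indicator function of $\omega$. Countable sets may be finite or empty. Vectors of $\mathbb C^4$ are ordered by lane and direction as $(1,+),(1,-),(2,+),(2,-)$. We write
$$
\mathbf 1=\begin{pmatrix}1\\1\end{pmatrix},\qquad \Sigma=\operatorname{diag}(1,-1),\qquad C=\begin{pmatrix}-I_2&I_2\end{pmatrix},\qquad E=\begin{pmatrix}I_2\\ I_2\end{pmatrix}.
$$
Thus $C$ takes the difference of the two lanes, and $\ker C=\operatorname{Ran}E$.

## II. Pedestrian Model

### A. Pedestrian Dynamics

The model of [5] consists of $N\ge2$ corridors $(0,L_e)$, indexed by $e\in\mathcal E=\{1,\dots,N\}$ modulo $N$. Let $\rho_{e,k,\alpha}$ be the density in lane $k\in\{1,2\}$ and direction $\alpha\in\{+,-\}$. Given $V,M_{e,k}>0$, the lane density, pressure and fluxes are
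$$
R_{e,k}=\rho_{e,k,+}+\rho_{e,k,-},\qquad P_{e,k}=M_{e,k}R_{e,k},\qquad f_{e,k,\pm}=\pm\rho_{e,k,\pm}(V-P_{e,k}). \tag{1}
$$
The densities obey $\partial_t\rho_{e,k,\alpha}+\partial_xf_{e,k,\alpha}=S_{e,k,\alpha}$, where
$$
\begin{gathered}
S_{e,2,\alpha}=-S_{e,1,\alpha}=\lambda^\alpha_{e,1\to2}\,\rho_{e,1,\alpha}-\lambda^\alpha_{e,2\to1}\,\rho_{e,2,\alpha},\\
\lambda^\alpha_{e,1\to2}=\lambda_0\chi(R_{e,2})\sigma(d_{e,\alpha}),\qquad
\lambda^\alpha_{e,2\to1}=\lambda_0\chi(R_{e,1})\sigma(-d_{e,\alpha}),\\
d_{e,\alpha}=(P_{e,1}-P_{e,2}+\eta_{e,\alpha})/\theta .
\end{gathered}\tag{2}
$$
Here $\chi(R)=1-R/\rho^\star$ and $\sigma(d)=1/(1+\mathrm e^{-d})$. The constants satisfy $\lambda_0,\theta>0$ and $\rho^\star>V/(2M_{e,k})$ for all $e,k$.

### B. Guidance Zones and Junctions

The guidance is a constant plus inputs supported on patches $\omega_{e,j}\subset(0,L_e)$:
$$
\eta_{e,\alpha}(t,x)=\bar\eta_{e,\alpha}+\sum_{j=1}^{N_e}\mathbf 1_{\omega_{e,j}}(x)\,u_{e,j,\alpha}(t).
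$$
Between corridors $e$ and $e+1$, a fraction $p_e\in(0,1]$ of the flow continues, and constant fluxes $\bar g_{e,k,\alpha}\ge0$ arrive from outside:
$$
\begin{aligned}
f_{e+1,k,+}(t,0)&=p_ef_{e,k,+}(t,L_e)+\bar g_{e,k,+},\\
-f_{e,k,-}(t,L_e)&=-p_ef_{e+1,k,-}(t,0)+\bar g_{e,k,-}.
\end{aligned}\tag{3}
$$

### C. Equilibria and Assumptions

By an equilibrium we mean densities $\bar\rho$ and guidance $\bar\eta$, constant in each corridor, that satisfy (3) and make the sources (2) vanish. Set $P_{\rm cyc}=p_1\cdots p_N$ and
$$
\Gamma^+_{e,k}=\sum_{r=0}^{N-1}\Big(\prod_{i=1}^{r}p_{e-i}\Big)\bar g_{e-1-r,k,+},\qquad
\Gamma^-_{e,k}=\sum_{r=0}^{N-1}\Big(\prod_{i=0}^{r-1}p_{e+i}\Big)\bar g_{e+r,k,-}.
$$
The two hypotheses below are those of [5].

**Assumption 2.1.** We have $P_{\rm cyc}<1$ and, for all $e,k$,
$$
\Gamma^\pm_{e,k}>0,\qquad \frac{\Gamma^+_{e,k}+\Gamma^-_{e,k}}{1-P_{\rm cyc}}<\frac{V^2}{4M_{e,k}}.
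$$

**Assumption 2.2.** Some corridor $e_\star$ satisfies
$$
M_{e_\star,1}(\Gamma^+_{e_\star,1}+\Gamma^-_{e_\star,1})\ne M_{e_\star,2}(\Gamma^+_{e_\star,2}+\Gamma^-_{e_\star,2}).
$$

**Lemma 2.3.** *Under Assumption 2.1, exactly one equilibrium lies in the free-flow regime $0<\bar P_{e,k}<V/2$. It satisfies $\bar\rho_{e,k,\alpha}>0$ and $\chi(\bar R_{e,k})>0$. If Assumption 2.2 also holds, then $\bar P_{e_\star,1}\neq\bar P_{e_\star,2}$.*

This lemma comes from [5]. Appendix A gives its proof.

## III. Linearized System

### A. Linearized Dynamics

Let Assumption 2.1 hold, and linearize at the equilibrium of Lemma 2.3. With $\Pi_e=\operatorname{diag}(p_e^{-1},p_e,p_e^{-1},p_e)$, the density perturbation $r$ satisfies
$$
\partial_tr_e+A_e\partial_xr_e=J_er_e+\sum_j\mathbf 1_{\omega_{e,j}}B_eu_{e,j},\qquad A_er_e(L_e)=\Pi_eA_{e+1}r_{e+1}(0). \tag{4}
$$
Here $A_e$ is the Jacobian of the flux, while $J_e$ and $B_e$ are the Jacobians of the source in $\rho_e$ and $\eta_e$.

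By (1), $A_e=\operatorname{diag}(A_{e,1},A_{e,2})$, where
$$
A_{e,k}=\Sigma\big((V-\bar P_{e,k})I-m_{e,k}\mathbf 1^*\big),\qquad m_{e,k}=M_{e,k}\operatorname{col}(\bar\rho_{e,k,+},\bar\rho_{e,k,-}).
$$
Since $m_{e,k}^*\mathbf 1=\bar P_{e,k}$, multiplying out gives
$$
(A_{e,k}^*)^{-1}=\Sigma W_{e,k},\qquad W_{e,k}=\frac1{V-\bar P_{e,k}}\Big(I+\frac{\mathbf 1m_{e,k}^*}{V-2\bar P_{e,k}}\Big). \tag{5}
$$

Next, let $k'=3-k$ be the other lane, so that
$$
S_{e,k',\alpha}=\lambda^\alpha_{e,k\to k'}\,\rho_{e,k,\alpha}-\lambda^\alpha_{e,k'\to k}\,\rho_{e,k',\alpha}.
$$
Both rates depend on the densities of lane $k$ only through $R_{e,k}$. The first increases with $R_{e,k}$, and the second decreases. The Jacobian of $(S_{e,k',\alpha})_\alpha$ in these densities is therefore $\Lambda_{e,k}+\nu_{e,k}\mathbf 1^*$, where $\Lambda_{e,k}=\operatorname{diag}(\bar\lambda^+_{e,k\to k'},\bar\lambda^-_{e,k\to k'})$ has positive diagonal and $\nu_{e,k}\in[0,\infty)^2$. The two lanes have opposite sources, so
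$$
J_e^*=\begin{pmatrix}H_{e,1}\\-H_{e,2}\end{pmatrix}C,\qquad H_{e,k}=\Lambda_{e,k}+\mathbf 1\nu_{e,k}^*, \tag{6}
$$
and likewise
$$
B_e^*=\operatorname{diag}(\kappa_{e,+},\kappa_{e,-})\,C,\qquad \kappa_{e,\alpha}=\partial S_{e,2,\alpha}/\partial\eta_{e,\alpha}>0. \tag{7}
$$

### B. Abstract Formulation

Write (4) as $\partial_tr=\mathcal Ar+\mathcal BU$ in $\prod_eL^2(0,L_e;\mathbb C^4)$, with $U=(u_{e,j})$. The operator $(\mathcal Ar)_e=-A_er_e'+J_er_e$ acts on the $H^1$ functions that satisfy the junction conditions in (4). Integration by parts gives
$$
(\mathcal A^*z)_e=A_e^*z_e'+J_e^*z_e,
$$
with domain the $H^1$ functions such that $z_{e+1}(0)=\Pi_ez_e(L_e)$ for all $e$. Moreover, $(\mathcal B^*z)_{e,j}=B_e^*\int_{\omega_{e,j}}z_e\,\mathrm dx$. For a decay rate $d_c>0$, the condition to be verified is
$$
\ker(sI-\mathcal A^*)\cap\ker\mathcal B^*=\{0\}\quad\text{whenever }\operatorname{Re}s\ge-d_c. \tag{FH}
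$$
The equation $\mathcal A^*z=sz$ reads
$$
z_e'=\mathsf M_{e,s}z_e,\qquad z_{e+1}(0)=\Pi_ez_e(L_e),\qquad\text{where } \mathsf M_{e,s}=(A_e^*)^{-1}(sI-J_e^*). \tag{8}
$$
Let $\mathcal S$ be the set of all eigenvalues of $\mathcal A^*$.

**Proposition 3.1.** *Under Assumption 2.1, $0\notin\mathcal S$ and $\mathcal S$ is countable.*

Appendix B derives this proposition from the signs in (5) and (6).

## IV. Main Result

For $a\in(0,L_{e_\star})$, the admissible offsets and lengths form the nonempty open triangle
$$
\Omega_a=\{(\delta,\ell):0<\ell<\delta,\ a+\delta+\ell<L_{e_\star}\}.
$$
The corresponding patches are
$$
\omega_{e_\star,1}=(a,a+\ell),\qquad \omega_{e_\star,2}=(a+\delta,a+\delta+\ell). \tag{9}
$$

**Theorem 4.1 (Two generic patches give (FH)).** *Let Assumptions 2.1 and 2.2 hold. There is a countable set $Z\subset(0,\infty)$ such that the patches (9) satisfy (FH) for every $d_c>0$, every $a\in(0,L_{e_\star})$, and every $(\delta,\ell)\in\Omega_a$ with $\delta\notin Z$ and $\ell\notin Z$.*

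*Consequently, for each $d_c$ and $a$, the pairs satisfying (FH) form a residual subset of $\Omega_a$ of full Lebesgue measure. In particular, such pairs exist and are dense in $\Omega_a$.*

The second paragraph is [5, Theorem 4.1].

*Proof.* We omit the index $e_\star$ on matrices. In the basis $(\mathbf 1,\operatorname{col}(1,0))$, the matrix $W_k$ in (5) is upper triangular, with diagonal entries $(V-2\bar P_k)^{-1}$ and $(V-\bar P_k)^{-1}$. Since $\bar P_1\ne\bar P_2$, the difference $W_2-W_1$ is invertible.

Let $s\in\mathcal S$. We have $CE=0$, so $J^*E=0$ by (6), and $C\mathsf M_sE=s\Sigma(W_2-W_1)$ by (5). Hence, as $\tau\to0$,
$$
\begin{aligned}
\Phi_s(\tau)&:=\int_0^\tau\mathrm e^{\xi\mathsf M_s}\,\mathrm d\xi=\tau I+O(\tau^2),\\
G_s(\tau)&:=C\mathrm e^{\tau\mathsf M_s}E=\tau s\,\Sigma(W_2-W_1)+O(\tau^2).
\end{aligned}
$$
Both leading coefficients are invertible, because $s\neq0$ by Proposition 3.1. Thus $\det\Phi_s(\tau)\det G_s(\tau)$ is a nonzero entire function of $\tau$. Let $Z$ collect the positive zeros of these functions for all $s\in\mathcal S$. Since $\mathcal S$ is countable, so is $Z$.

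Take $(\delta,\ell)\in\Omega_a$ with $\delta,\ell\notin Z$. Suppose that $\mathcal A^*z=sz$ with $s\in\mathcal S$, and that $\mathcal B^*z=0$. By (8), the integrals of $z_{e_\star}$ over the two patches are
$$
w:=\Phi_s(\ell)z_{e_\star}(a)\qquad\text{and}\qquad \mathrm e^{\delta\mathsf M_s}w .
$$
By (7), both lie in $\ker C$. The first patch gives $w=Ev$ for some $v\in\mathbb C^2$, and the second then gives $G_s(\delta)v=0$. Since $\delta\notin Z$, we get $w=0$. Since $\ell\notin Z$, we get $z_{e_\star}(a)=0$. Following (8) around the cycle yields $z=0$, which proves (FH).

The pairs where (FH) fails therefore lie in $(Z\times\mathbb R)\cup(\mathbb R\times Z)$. This is a countable union of lines, so it is meagre and has measure zero. $\blacksquare$

## V. Conclusions and Future Works

Under the assumptions of [5], the two-patch theorem reduces to the absence of a zero eigenvalue and to two expansions in one variable. The exceptional geometries lie on countably many horizontal and vertical lines. As in [5], the conclusion is the spectral condition alone. Applying the feedback design of [4] would require checking its other hypotheses. Congested equilibria would need a different argument, since Appendix B uses $V-2\bar P_{e,k}>0$.

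## Appendix

### A. Proof of Lemma 2.3

For constant densities, (3) is a square linear system for $q_{e,k,\pm}=\pm\bar f_{e,k,\pm}$. One turn around the cycle forces $q_{e,k,\pm}=\Gamma^\pm_{e,k}/(1-P_{\rm cyc})>0$, so the system is invertible and this is its solution. By (1), we need
$$
\bar P_{e,k}(V-\bar P_{e,k})=\frac{M_{e,k}(\Gamma^+_{e,k}+\Gamma^-_{e,k})}{1-P_{\rm cyc}}.
$$
The right side lies in $(0,V^2/4)$, so there is exactly one root $\bar P_{e,k}\in(0,V/2)$. Under Assumption 2.2, the right sides for the two lanes of $e_\star$ differ, and hence so do the roots.

The densities must be $\bar\rho_{e,k,\pm}=q_{e,k,\pm}/(V-\bar P_{e,k})>0$, and they do have pressure $\bar P_{e,k}$. Also $\bar R_{e,k}<V/(2M_{e,k})<\rho^\star$, so $\chi(\bar R_{e,k})>0$. Finally, as $\eta_{e,\alpha}$ runs through $\mathbb R$, the source $S_{e,2,\alpha}$ increases strictly from a negative limit to a positive one. Its only zero is $\bar\eta_{e,\alpha}$. $\blacksquare$

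### B. Proof of Proposition 3.1

Let $\mathcal A^*z=0$, and consider the lane difference $y_e=Cz_e$. By (5), (6) and (8),
$$
y_e'=\Sigma\,(W_{e,1}H_{e,1}+W_{e,2}H_{e,2})\,y_e .
$$
With indices omitted, each of the two products equals
$$
WH=\frac1{V-\bar P}\Big(\Lambda+\mathbf 1\Big(\nu^*+\frac{m^*H}{V-2\bar P}\Big)\Big).
$$
Their sum is thus $\operatorname{diag}(b_+,b_-)+\mathbf 1\,(n_+\ \ n_-)$, with $b_\pm>0$ and $n_\pm\ge0$ depending on $e$. Writing $y_e=\operatorname{col}(y_+,y_-)$, we obtain
$$
y_+'=(b_++n_+)y_++n_-y_-,\qquad y_-'=-n_+y_+-(b_-+n_-)y_- .
$$
The functions $|y_\pm|$ are Lipschitz. Their derivative is $\operatorname{Re}(\overline{y_\pm}\,y_\pm')/|y_\pm|$ where $y_\pm\neq0$, and it is $0$ at any zero where it exists. Hence, almost everywhere,
$$
|y_+|'\ge(b_++n_+)|y_+|-n_-|y_-|,\qquad |y_-|'\le n_+|y_+|-(b_-+n_-)|y_-| .
$$
Subtracting, we see that $h_e=|y_+|-|y_-|$ satisfies
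$$
h_e'\ge b_+|y_+|+b_-|y_-|\ge0. \tag{10}
$$
A junction multiplies $y_+$ by $p_e^{-1}\ge1$ and $y_-$ by $p_e\le1$, so $h_{e+1}(0)\ge h_e(L_e)$. Thus $h$ is nondecreasing all the way around the cycle, and it must be constant. By (10), $y_e=0$ for all $e$.

Now (6) gives $J_e^*z_e=0$, so each $z_e$ is constant. It is fixed by $\Pi_N\cdots\Pi_1$, a diagonal matrix with entries $P_{\rm cyc}^{\pm1}\ne1$. Therefore $z=0$, and $0\notin\mathcal S$.

Finally, (8) shows that $\mathcal S$ is the zero set of the entire function
$$
\Delta(s)=\det\big(I-\Pi_N\mathrm e^{L_N\mathsf M_{N,s}}\cdots\Pi_1\mathrm e^{L_1\mathsf M_{1,s}}\big).
$$
We have just shown that $\Delta(0)\ne0$, so $\mathcal S$ is countable. $\blacksquare$
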